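\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}

\usepackage{amsthm,mathtools,times}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Dequantizing Local Transport to Lattice Distributions of Finite Markov Length via Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Constant-depth quantum circuits can perform transports between classical distributions that cost classical circuits a macroscopic range.
The nonlocal-game example relies on long-range conditional correlations, and it was left open whether an advantage persists at finite Markov length.
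We bound the advantage for all such targets, on lattices of any fixed dimension.
Call a circuit local if its range is polylogarithmic.
Suppose that a local quantum circuit carries a mixture of $k$ locally preparable states to within total variation distance $\varepsilon$ of a target with finite Markov length.
Then, for every fixed $\eta>0$, a local classical circuit with $\log_2k+O(\log(1/\eta))$ shared random bits attains error $\varepsilon+\eta$.
No shared bits are needed if the source is itself locally preparable, or has a bounded number of locally readable sectors.
In particular, local quantum circuits have no advantage in generating distributions of finite Markov length, inside or outside the trivial phase.
In two dimensions and at inverse-polynomial error, the classical range for generation is at most the quantum range plus the Markov length, up to logarithmic factors, and this dependence on the Markov length is optimal.
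The classical circuits need not be locally reversible.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Mixed-state phases and generative diffusion models are both organized around local dynamics.
In the first subject, states are compared by asking whether short-range channels turn one into the other \cite{coser,sanghsieh,sang,li}.
In the second, data are produced by a sequence of denoising steps, and one wants to know when those steps can be local \cite{hudiffusion,hulearning,kumar}.
In both, the well-behaved states are those of \textit{finite Markov length}, in which a region can be recovered from a thin shell around it.
Classical Gibbs distributions with finite-range interactions have this property at every temperature.

Hu and Gao recently showed that the choice between classical and quantum gates matters even when both endpoints are classical \cite{hugao}.
Building on the use of nonlocal games against shallow circuits \cite{bgk}, they found a locally samplable source $Q$ and a target $P$ that are related by a constant-depth unitary, although classical transport needs linear range.
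Their separation is therefore also an advantage in generating $P$.
It rests on a parity constraint that spans the system, so the Markov length diverges.
They asked whether an advantage is possible at finite Markov length, and observed that it is not when $P$ lies in the trivial phase.

In this work we answer the question in the negative for every locally preparable source, in every fixed dimension and every phase.
If a quantum circuit of radius $d$ generates a target of Markov length $\xi$ with error $\varepsilon$, then a classical circuit of radius $\mathrm{poly}(d,\xi,\log n,1/\eta)$ generates it with error $\varepsilon+\eta$, where $n$ is the number of sites.
The error $\varepsilon$ need not be small, the quantum circuit need not be reversible, and its intermediate states may have arbitrarily long Markov length.

For a general source we bound what the advantage can be worth.
If the source is a mixture of $k$ locally preparable states, which we call its \textit{sectors}, the same conclusion holds once the classical sites share $\log_2k+O(\log(1/\eta))$ random bits.
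The classical radius does not depend on $k$.
If every site can read the sector from an order parameter, the source supplies the shared randomness itself, at the price of a factor $\mathrm{poly}(k)$ in the radius.
A macroscopic advantage at finite Markov length thus requires sectors that are very numerous or cannot be read locally.

Earlier constructions assemble the target piece by piece.
They assume either membership in the trivial phase \cite{hulearning}, or a Markov property that survives when parts of the lattice are traced out \cite{bk,napp}.
Neither follows from finite Markov length.
The classical loop ensemble, for example, has zero Markov length and a constant-depth sampler, yet violates both assumptions \cite{sang}.
We instead begin with one complete configuration, the \textit{seed}, and repeatedly erase and refill large boxes.
Finite Markov length makes this dynamics local.
The existence of a quantum circuit, which is never simulated, forces it to forget all but about $\log_2 k$ bits of the seed.

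Several ingredients have precedents.
Expansion of the output distributions of shallow circuits was studied by Eldar and Harrow \cite{eh}, and Bravyi, Gosset and Liu derived gaps of classical chains from gaps of Hamiltonians \cite{bgl}.
Our spectral bound starts from a comparison of this kind, a quantum form of the Efron--Stein inequality \cite{es}.
A gap alone would give a number of steps that grows with $n$, so we control the whole spectrum.
Starting a chain with $k$ slow modes from about $k$ samples is the data-based initialization of Koehler, Lee and Vuong \cite{klv}, and the averaging argument goes back to Wyner \cite{wyner}.

Finally, we determine the worst-case classical range for generation in two dimensions, up to logarithmic factors and for small errors.
The tool is an inequality from network nonlocality \cite{renou}.
It shows that the construction of Ref.~\cite{hugao} is essentially the best possible at each value of the Markov length.

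\section{Definition of the transport problem}
\label{sec:def}

We work on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^D$ with $n=L^D\ge2$ sites and the maximum metric.
The $r$-neighborhood of a set $A$ is $B_r(A)$, and a \textit{box} is a product of intervals.
Each site carries a symbol from a finite alphabet $\Sigma$.
Open boundaries are included by embedding the lattice in a torus of twice the side and placing a fixed symbol on the new sites.

\begin{definition}[Markov length]
\label{def:markov}
A distribution $P$ on $\Sigma^\Lambda$ has Markov length at most $\xi\ge1$ if
\begin{equation}
    I(A:C\,|\,B)_P\le n^{\kappa}e^{-r/\xi}
    \label{eq:markov}
\end{equation}
whenever $A$ is a box, $B=B_r(A)\setminus A$, the box $A\cup B$ has sides at most $L/4$, and $C$ is the rest of the lattice.
\end{definition}

Here $\kappa\ge0$ is a fixed constant.
This is the condition of Refs.~\cite{sanghsieh,sang}, imposed only on boxes.
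It allows hard constraints and does not require $P$ to be a Gibbs distribution.
Throughout, implicit constants depend only on $D$, $|\Sigma|$ and $\kappa$.

A circuit has \textit{radius} $d$ if its wiring connects an input site to an output site only when their distance is at most $d$.
This is the bidirectional locality of Ref.~\cite{hugao}.
As in that work, only the radius is counted.
Gates are arbitrary quantum channels or arbitrary stochastic maps, and ancillas may have any finite dimension.

\begin{definition}[Quantum transport]
\label{def:transport}
A $(k,d)$ quantum transport consists of a source $Q=\sum_{i=1}^kw_iQ_i$, with probabilities $w_i$, and a quantum circuit $\mathcal E$.
Each sector $Q_i$ is prepared from a product state by a circuit whose radius, added to that of $\mathcal E$, is at most $d$.
The transport reaches $P$ with error $\varepsilon$ if measuring $\mathcal E(Q)$ in the computational basis gives a distribution $P'$ with $\TV(P',P)\le\varepsilon$.
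\end{definition}

The sectors may be classical or quantum.
Generation from a product state is the case $k=1$, and so is every transport constructed in Ref.~\cite{hugao}.
Every classical source is covered by some $k$, since it is a mixture of point masses.

We next define the classical dynamics.
For $F\subseteq\Lambda$, let $E_F$ be the Markov kernel on $\supp P$ that erases the symbols in $F$ and redraws them from $P$, conditioned on all the other symbols.
On $L^2(P)$ it is the orthogonal projection onto functions that do not depend on $F$.
For a random set $F$, the \textit{resampling kernel} of $P$ is
\begin{equation}
    K=\E_F\,E_F .
\end{equation}
It preserves $P$ and is self-adjoint with spectrum in $[0,1]$.
We write $K'$ for the resampling kernel of $P'$ with the same random set.

Call a site $j$ \textit{cleared} if $B_d(j)\subseteq F$.
We need a random set that clears almost every site but can still be refilled locally.
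It is constructed in Appendix~\ref{app:boxes}.

\begin{lemma}[Random boxes]
\label{lem:boxes}
Let $r\ge1$ be an integer, $0<\delta\le1/e$, and $\ell=\lceil4D\,5^D(d+r)/\delta\rceil$.
Suppose $L\ge100\ell$.
There are a partition of $\Lambda$ into boxes of sides less than $4\ell$, called cells, and a random set $F$ with the following properties.
\begin{enumerate}
    \item[(i)] If $A\subseteq\Lambda$ meets $N$ cells, the probability that no site of $A$ is cleared is at most $\delta^{\lceil N/9^D\rceil}$.
    \item[(ii)] If $P$ has Markov length at most $\xi$, there is a classical circuit $\widetilde K$ of radius $O(\ell)$ such that, for all $T$,
    \begin{equation}
        \sum_xP(x)\,\TV\bigl(K^T(x,\cdot),\widetilde K^T(x,\cdot)\bigr)\le T\zeta,
        \label{eq:local-error}
    \end{equation}
    where $\zeta=(n^{1+\kappa}e^{-r/\xi})^{1/2}$.
\end{enumerate}
\end{lemma}

\section{Quantum spectral bound}
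\label{sec:spectral}

We now show that the output of a $(k,d)$ quantum transport has at most $k$ slow modes, and that the remaining modes decay together in a short time.
No Markov property is used in this section.

Let $P'_i$ be the measured output of sector $i$, so that $P'=\sum_iw_iP_i'$.
Purify the product input, dilate each gate to a unitary, and assign the ancilla of each gate to one of the sites on which it acts.
In the Heisenberg picture this gives a product vector $\psi_i=\bigotimes_j\psi_{i,j}$ and a projective measurement with
\begin{equation}
    P_i'(y)=\bigl\|M^{(i)}_y\psi_i\bigr\|^2,\qquad
    M^{(i)}_y=\prod_{v\in\Lambda}M^{(i)}_{v,y_v}.
    \label{eq:normal}
\end{equation}
The projectors $M^{(i)}_{v,y_v}$ commute, and each acts only on $B_d(v)$.
Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity and padded with zeros.

\begin{theorem}[Spectral bound]
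\label{thm:spectral}
Let $P'$ be the output of a $(k,d)$ quantum transport, and let $F$ be as in Lemma~\ref{lem:boxes}.
Put $b=(6\ell)^D\ln|\Sigma|$ and $t_0=\lceil9^D(b+\ln n)\rceil$.
Then
\begin{equation}
    \lambda_{k+1}(K')\le\delta,\qquad \Tr\bigl[(K')^{t_0}\bigr]\le ek .
    \label{eq:spectral}
\end{equation}
\end{theorem}

\begin{proof}
Take the direct sum over sectors, with $\psi=\bigoplus_i\sqrt{w_i}\,\psi_i$ and $M_y=\bigoplus_iM_y^{(i)}$.
The map
\begin{equation}
    Vf=\sum_yf(y)M_y\psi
\end{equation}
is an isometry on $L^2(P')$.
Let $\pi_j$ act in sector $i$ as the projector onto $\psi_{i,j}$ at site $j$.
These projectors commute and fix $\psi$, and their product has rank $k$.
For a cell $u$ put $\pi_u=\prod_{j\in u}\pi_j$, and let $N=\sum_u(1-\pi_u)$ count the excited cells.

Suppose that $f$ does not depend on $F$.
Then $\sum_yf(y)M_y$ acts trivially on every cleared site $j$, so $\pi_jVf=Vf$.
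The projector $VE_FV^\dagger$ is therefore at most $\prod_{j\text{ cleared}}\pi_j$.
We average over $F$ in a joint eigenbasis of the $\pi_j$.
Lemma~\ref{lem:boxes}(i), applied to the set of sites with $\pi_j=0$, gives
\begin{equation}
    K'\le V^\dagger\,\delta^{\lceil N/9^D\rceil}\,V .
    \label{eq:comparison}
\end{equation}
The right side is at most $\delta$ plus a positive operator of rank at most $k$.
This proves the first claim.

Apply Jensen's inequality to Eq.~\eqref{eq:comparison} on each eigenvector of $K'$, and sum.
With $\beta=\delta^{t_0/9^D}\le e^{-b}/n$ we obtain
\begin{equation}
    \Tr\bigl[(K')^{t_0}\bigr]\le\Tr(V^\dagger\beta^NV)
    \le\sum_U\beta^{|U|}\Tr(V^\dagger\Pi_UV).
    \label{eq:expand}
\end{equation}
Here $U$ runs over sets of cells, $\Pi_U=\prod_{u\notin U}\pi_u$, and we used $\beta^N\le\prod_u(\pi_u+\beta)$.

The rank of $\Pi_U$ is unbounded, because the ancillas are.
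Its overlap with the range of $V$ is nevertheless small.
Let $B$ be the $d$-neighborhood of the cells in $U$, so that $|\Sigma|^{|B|}\le e^{b|U|}$.
Fix a sector $i$ and an outcome $y$, and let $M_{\rm out}=\prod_{v\notin B}M^{(i)}_{v,y_v}$.
This projector acts only outside $U$.
In sector $i$ we thus have $\Pi_UM_{\rm out}\Pi_U=P_i'(y_{B^c})\Pi_U$, and hence $\|\Pi_UM_{\rm out}\|^2=P_i'(y_{B^c})$.
Since $M_y^{(i)}=M_{\rm out}M_y^{(i)}$,
\begin{equation}
    \bigl\|\Pi_UM_y^{(i)}\psi_i\bigr\|^2\le P_i'(y_{B^c})\,P_i'(y).
\end{equation}
Evaluating the trace on normalized indicator functions gives
\begin{align}
    \Tr(V^\dagger\Pi_UV)
    &\le\sum_{i}\sum_{y\in\supp P'}P_i'(y_{B^c})\frac{w_iP_i'(y)}{P'(y)}\nonumber\\
    &\le k|\Sigma|^{|B|}\le ke^{b|U|}.
\end{align}
There are at most $n$ cells, so Eq.~\eqref{eq:expand} is at most $k(1+\beta e^b)^n\le ek$.
\end{proof}

\section{Classical transport}
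\label{sec:classical}

\subsection{Forgetting the seed}

The mechanism is easiest to see for exact generation, where $k=1$ and $P'=P$.
For $T\ge t_0$, Theorem~\ref{thm:spectral} gives
\begin{equation}
    \sum_xP(x)\,\chi^2\bigl(K^T(x,\cdot)\,\|\,P\bigr)
    =\sum_{j\ge2}\lambda_j(K)^{2T}\le e\,\delta^T .
\end{equation}
So the chain started from a typical configuration is close to $P$ after about $t_0$ steps.
A fixed configuration is a product state, and each step is local by Lemma~\ref{lem:boxes}(ii).

Errors need a further argument.
The kernel $K'$ has a good spectrum but need not be local.
The kernel $K$ is approximately local, but it can have many additional slow modes on the part of $P$ that the quantum circuit misses.
Comparing them step by step would multiply $\varepsilon$ by $T$.
The next proposition avoids this loss by working with the mass that $P$ and $P'$ have in common.
We write $|m|$ for the total mass of a measure $m$, and $\mathbf e_x$ for the point mass at $x$.

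\begin{proposition}[Mixing on the common part]
\label{prop:common}
Let $P,P'$ be distributions whose resampling kernels $K,K'$ use the same random set.
Let $0<\theta\le1/10$, and suppose that $\lambda_{k+1}(K')\le\theta^2/2$ and $\Tr[(K')^{t_0}]\le ek$ for an integer $t_0\ge1$.
Let $T\ge\theta^{-6}t_0$, and let $q$ be a positive integer, with $q\ge2k\theta^{-3}$ if $k>1$.

For every measure $0\le m\le\min(P,P')$ there is a measure $0\le m'\le m$ with $|m'|\ge|m|-4\theta$ and the following property.
If $x_1,\ldots,x_q$ are independent with law $m'/|m'|$ and $\alpha=\frac{|m'|}{q}\sum_a\mathbf e_{x_a}$, then
\begin{equation}
    \E\,\bigl\|\alpha K^T-m'K^T\bigr\|_1\le9\theta .
    \label{eq:common}
\end{equation}
If $m'=0$, we take arbitrary seeds and $\alpha=0$.
\end{proposition}

The proof is in Appendix~\ref{app:common}.
It flags a portion of the steps of $K$ that are also steps of $K'$.
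The flagged steps inherit the spectral bound, and the steps between them cannot undo the mixing.

\subsection{Arbitrary sources and errors}

Define, for a sufficiently large constant $c_0$,
\begin{equation}
    R(\eta)=c_0\,\eta^{-2D-8}\bigl[d+\xi\ln(n/\eta)\bigr]^{D+1}.
    \label{eq:radius}
\end{equation}

\begin{theorem}[Transport with shared randomness]
\label{thm:shared}
Let $P$ have Markov length at most $\xi$, and suppose that a $(k,d)$ quantum transport reaches $P$ with error $\varepsilon$.
For every $0<\eta<1$, a classical circuit of radius $R(\eta)$ generates $P$ with error at most $\varepsilon+\eta$, using product randomness and at most
\begin{equation}
    \log_2k+3\log_2(1/\eta)+14
\end{equation}
uniform random bits known to all sites.
\end{theorem}

\begin{proof}
If $R(\eta)\ge L$, a single gate samples $P$, so assume $R(\eta)<L$.
Set
\begin{equation}
    \theta=\frac{\eta}{15},\quad \delta=\frac{\theta^2}{2},\quad
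    r=\Bigl\lceil\xi\ln\frac{n^{3+\kappa}}{\theta^2}\Bigr\rceil .
    \label{eq:parameters}
\end{equation}
Take $\ell$ from Lemma~\ref{lem:boxes}, $t_0$ from Theorem~\ref{thm:spectral}, and $T=\lceil\theta^{-6}t_0\rceil$.
Since $\ell\ge\ln n$, we have $t_0=O(\ell^D)$.
The circuit $\widetilde K^T$ has radius $O(\ell T)=O(\theta^{-6}\ell^{D+1})$.
For large $c_0$ this is at most $R(\eta)$, and also $L\ge100\ell$ and $T\le n$.
In particular $T\zeta\le\theta$.

Let $q$ be the least power of two with $q\ge2k\theta^{-3}$.
Apply Proposition~\ref{prop:common} to $m=\min(P,P')$, which has $|m|\ge1-\varepsilon$.
Because $\E\alpha=m'\le P$, Eq.~\eqref{eq:local-error} gives $\E\|\alpha\widetilde K^T-\alpha K^T\|_1\le2\theta$.
We can therefore fix seeds with
\begin{equation}
    \bigl\|\alpha\widetilde K^T-m'K^T\bigr\|_1\le11\theta .
    \label{eq:seeds}
\end{equation}

The shared bits select $a\in\{1,\ldots,q\}$.
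Each site writes its own symbol of $x_a$, and the circuit applies $\widetilde K^T$.
Its output satisfies $P_{\rm out}\ge\alpha\widetilde K^T$ pointwise, while $P=PK^T\ge m'K^T$.
Hence
\begin{align}
    1-\TV(P_{\rm out},P)&=|\min(P_{\rm out},P)|\nonumber\\
    &\ge|m'|-11\theta\ge1-\varepsilon-\eta .
    \label{eq:overlap}
\end{align}
Finally, $\log_2q\le\log_2k+3\log_2(15/\eta)+2$.
\end{proof}

Symmetry-breaking order provides shared randomness for free.
Call a source with classical sectors \textit{locally readable with failure probability $\varepsilon_0$} if there are functions $g_v(z)\in\{1,\ldots,k\}$, each depending only on the input in $B_d(v)$, with the following property.
For $i\sim w$ and $z\sim Q_i$, the probability that $g_v(z)=i$ for all $v$ is at least $1-\varepsilon_0$.

\begin{theorem}[Transport without shared randomness]
\label{thm:unshared}
In the setting of Theorem~\ref{thm:shared}, suppose that the source is locally readable with failure probability $\varepsilon_0$.
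Then a classical circuit of radius $R(\eta/k)$, with no shared randomness, maps $Q$ to within $\varepsilon+\varepsilon_0+\eta$ of $P$.
If $k=1$, no readability is needed: a classical circuit of radius $R(\eta)$ generates $P$ from product randomness with error at most $\varepsilon+\eta$.
\end{theorem}

\begin{proof}
Use the parameters of the preceding proof with $\eta/k$ in place of $\eta$.
Put $m_i=w_iP_i'\min(1,P/P')$ on $\supp P'$.
Then $m_i\le\min(P,P_i')$, $|m_i|\le w_i$, and $\sum_im_i=\min(P,P')$.

Each $P_i'$ is the output of a $(1,d)$ transport.
Apply Proposition~\ref{prop:common} to $P$, $P_i'$ and $m_i$, with one sector and $q=1$.
This gives a measure $m_i'$ and a seed $x_i$ such that $\alpha_i=|m_i'|\mathbf e_{x_i}$ satisfies Eq.~\eqref{eq:seeds}.
The distribution $P_{\rm out}=\sum_iw_i\widetilde K^T(x_i,\cdot)$ dominates $\sum_i\alpha_i\widetilde K^T$, and $P$ dominates $\sum_im_i'K^T$.
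As in Eq.~\eqref{eq:overlap},
\begin{equation}
    \TV(P_{\rm out},P)\le\varepsilon+15k\theta=\varepsilon+\eta .
\end{equation}
On input $z$, let site $v$ write its symbol of $x_{g_v(z)}$, and then apply $\widetilde K^T$.
The result is within $\varepsilon_0$ of $P_{\rm out}$, and the extra radius $d$ is absorbed in $c_0$.
For $k=1$ the input is ignored.
\end{proof}

Theorem~\ref{thm:unshared} applies to the general nonlocal-game construction of Ref.~\cite{hugao} on these lattices, since its source has one sector.
Whichever game is used, a target of finite Markov length can be reached classically with polylogarithmic range, to any fixed accuracy.

The classical circuit consists of one configuration and a table of local conditional probabilities.
Both can be obtained from data, as shown in Appendix~\ref{app:learning}.

\begin{corollary}[Learning the generator]
\label{cor:learning}
Fix $0<\eta<1$, let $d$ and $\xi$ be polylogarithmic in $n$, and let $n$ be large.
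Suppose that $P$ has Markov length at most $\xi$ and is reached by a $(1,d)$ quantum transport with error $\varepsilon$.
Given $d,\xi,\kappa$ and independent samples of $P$, a classical algorithm finds in quasi-polynomial time a classical generator of polylogarithmic radius.
With probability at least $1-\varepsilon-\eta$, this generator has error at most $\varepsilon+\eta$.
\end{corollary}

For classical targets, this extends the quasi-polynomial learning guarantee of Ref.~\cite{hulearning} beyond the trivial phase.

\section{From network nonlocality to optimal range in 2D}
\label{sec:2d}

The exponent in Eq.~\eqref{eq:radius} leaves room for a polynomial advantage.
In two dimensions we can exclude this as well when the quantum error is small.
The reason is that three shifted grids in the plane can be placed with no point near all three.
Functions of the three grids then behave like the parties of a triangle network.

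\begin{lemma}[Triangle inequality for commuting observables]
\label{lem:finner}
Let $f_0,f_1,f_2$ be commuting Hermitian operators on a finite-dimensional tensor product, with at most two of them acting on any one factor.
In every pure product state,
\begin{equation}
    |\langle f_0f_1f_2\rangle|^2\le\langle f_0^2\rangle\langle f_1^2\rangle\langle f_2^2\rangle .
\end{equation}
\end{lemma}

This is the quantum Finner inequality of Renou \textit{et al.}~\cite{renou}, combined with the decomposition of Bravyi and Vyalyi \cite{bv}.
A proof is included in Appendix~\ref{app:finner}.

\begin{theorem}[Range in two dimensions]
\label{thm:2d}
Let $D\le2$.
Suppose that $P$ has Markov length at most $\xi$ and is reached by a $(1,d)$ quantum transport with error $\varepsilon$.
For every $0<\eta<1$, a classical circuit of radius
\begin{equation}
    O\bigl([d+\xi\ln(n/\eta)]\ln(n/\eta)\bigr)
\end{equation}
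generates $P$ from product randomness with error at most $\eta+O(\varepsilon\ln(n/\eta))$.
\end{theorem}

\begin{proof}
Let $\rho=d+r$, with $r$ chosen below.
We may assume $L\ge100\rho$, since otherwise one gate suffices.
Cut each coordinate circle at half-integer points into intervals with lengths in $[9\rho,18\rho)$.
For $a=0,1,2$, shift all the cuts by $3a\rho$.
This gives three partitions of $\Lambda$ into boxes.
Let $S_a$ be the set of sites at distance less than $r$ from a cut of partition $a$.
Each coordinate of a site is within distance $\rho$ of the cuts of at most one partition.
Since $D\le2$, no site belongs to all three sets $B_d(S_a)$.

Let $\nu$ be a distribution on $\supp P'$, and put $f_a=(\nu_{S_a}/P'_{S_a})^{1/2}$, with value zero where the denominator vanishes.
By Eq.~\eqref{eq:normal}, these functions are commuting observables supported on $B_d(S_a)$, and $\E_{P'}f_a^2=1$.
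Lemma~\ref{lem:finner} gives $\E_{P'}[f_0f_1f_2]\le1$.
The variational formula for relative entropy then gives $\KL(\nu\|P')\ge\E_\nu\ln(f_0f_1f_2)$, that is,
\begin{equation}
    \sum_{a=0}^2\KL\bigl(\nu_{S_a}\|P'_{S_a}\bigr)\le2\KL(\nu\|P').
    \label{eq:shearer}
\end{equation}

Let $E_a'$ resample the complement of $S_a$ according to $P'$.
Then $\KL(\nu E_a'\|P')=\KL(\nu_{S_a}\|P'_{S_a})$.
A step with uniformly random $a$ thus multiplies the expected relative entropy by at most $2/3$.
Start from a seed $x\sim P'$ and take $T$ such steps.
The initial relative entropy has mean at most $n\ln|\Sigma|$.
By Pinsker's inequality, the distance to $P'$, averaged over the seed and the sequence of partitions, is at most $[(2/3)^Tn\ln|\Sigma|]^{1/2}$.

Now replace $E_a'$ by the local kernel $\widetilde E_a$ of Appendix~\ref{app:boxes}, which refills each box from its shell according to $P$.
Both kernels keep $x_{S_a}$ and depend on nothing else.
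Their distance, averaged over $x\sim P'$, is therefore
\begin{equation}
    \TV(P',P'\widetilde E_a)\le2\varepsilon+\TV(P,P\widetilde E_a)\le2\varepsilon+\zeta,
\end{equation}
by Eq.~\eqref{eq:one-step}.
These errors add along the chain by Eq.~\eqref{eq:telescope}.
Some seed and some fixed sequence of partitions thus give an output whose distance to $P$ is at most
\begin{equation}
    \varepsilon+T(2\varepsilon+\zeta)+\bigl[(2/3)^Tn\ln|\Sigma|\bigr]^{1/2}.
\end{equation}
Choose $T=O(\ln(n/\eta))$ and $r=O(\xi\ln(n/\eta))$ so that the terms without $\varepsilon$ sum to at most $\eta$.
The radius is $O(\rho T)$.
\end{proof}

The linear dependence on $\xi$ is necessary.
Place the target of Ref.~\cite{hugao} on a straight segment of length $\xi\le L/4$, and put a fixed symbol on all other sites.
The left side of Eq.~\eqref{eq:markov} vanishes for $r\ge\xi$, so the Markov length is at most $\xi$, with $\kappa=2$.
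A quantum circuit of constant radius generates this target exactly.
A classical generator gives a one-dimensional generator of the same radius when each random input is assigned to the nearest site of the segment.
By Ref.~\cite{hugao}, error below $1/64$ then requires radius $\Omega(\xi)$.

\section{Discussion}

We have shown that a local quantum transport to a lattice distribution of finite Markov length can be replaced by classical local resampling, together with about as much shared randomness as is needed to prepare the source.
For generation, no shared randomness is needed.
Since any state can be erased locally, it follows that at finite Markov length the classical and quantum notions of two-way connectivity to a product state \cite{coser} agree, when both allow polylogarithmic range and vanishing error.

The argument uses more about quantum circuits than the independence of distant regions.
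Let $\mathcal F$ be the span of the faces of a triangular color code of side $\Theta(L)$ \cite{color}, and let $P$ be uniform on $\mathcal F^\perp=\mathcal F\cup(\mathcal F+\mathbf 1)$.
Words in $\mathcal F$ have even weight.
Words in $\mathcal F+\mathbf 1$ have odd weight $\Omega(L)$, and any two of them overlap.
The distribution $P$ is defined by local constraints, so it has finite Markov length.
If a word of $\mathcal F$ splits into two parts that touch no common face, the parts are disjoint words of the same coset of $\mathcal F$ in $\mathcal F^\perp$, so both lie in $\mathcal F$.
Regions that touch no common face are therefore exactly independent.
However, resampling a small box never changes the total parity, so the circuit of Theorem~\ref{thm:unshared} has error at least $1/2$.
It follows that every quantum generator of polylogarithmic radius has error at least $1/2-o(1)$.

Three limitations should be stated.
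First, we do not remove the shared bits when the sectors are topological or very numerous, and we do not make the classical circuit locally reversible.
The results therefore do not identify classical with quantum phases in the sense of Ref.~\cite{sang}.
Second, they allow a gap between constant and polylogarithmic range, and a polynomial gap in three or more dimensions.
We do not know whether an analogue of Eq.~\eqref{eq:shearer} holds there.
Third, the seeds are obtained by averaging or from data.
Whether they can be computed efficiently from a description of the quantum circuit is a natural next question.

\clearpage
\onecolumngrid
\appendix

\begin{center}
{\large\textbf{Supplementary Materials}}
\end{center}

\section{Notation for measures and kernels}
\label{app:notation}

Measures are row vectors, and Markov kernels act on them from the right.
Inequalities between measures are pointwise.
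For probability distributions we have $\TV(\mu,\nu)=\frac12\|\mu-\nu\|_1=1-|\min(\mu,\nu)|$.
For nonnegative measures we have $|\min(\mu,\nu)|\ge|\nu|-\|\mu-\nu\|_1$.

Let $K_1,\ldots,K_T$ be kernels that preserve a distribution $P$, and let $\widetilde K_1,\ldots,\widetilde K_T$ be arbitrary kernels.
Then
\begin{equation}
    \sum_xP(x)\,\TV\bigl(K_1\cdots K_T(x,\cdot),\widetilde K_1\cdots\widetilde K_T(x,\cdot)\bigr)
    \le\sum_{s=1}^T\sum_xP(x)\,\TV\bigl(K_s(x,\cdot),\widetilde K_s(x,\cdot)\bigr).
    \label{eq:telescope}
\end{equation}
Indeed, the difference of the products is $\sum_sK_1\cdots K_{s-1}(K_s-\widetilde K_s)\widetilde K_{s+1}\cdots\widetilde K_T$.
The factors on the right do not increase the norm $\|\cdot\|_1$, and those on the left preserve $P$.

\section{Random boxes and local resampling}
\label{app:boxes}

\subsection{Resampling a fixed partition}

Fix a partition of $\Lambda$ into boxes with sides at most $L/4$.
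The \textit{core} of a box $\Delta$ is $A=\{j:B_r(j)\subseteq\Delta\}$.
If it is nonempty, it is a box with shell $B=\Delta\setminus A=B_r(A)\setminus A$.
Let $A_1,A_2,\ldots$ be the nonempty cores, $B_1,B_2,\ldots$ their shells, and $F$ the union of the cores.
Let $\widetilde E$ redraw each $A_a$ independently from $P(\,\cdot\,|\,x_{B_a})$, using a fixed filling if the condition has probability zero.

By the chain rule, and since conditioning reduces entropy, $H(F|F^c)\ge\sum_aH(A_a|A_a^c)$.
Therefore
\begin{equation}
    \sum_xP(x)\KL\bigl(E_F(x,\cdot)\,\|\,\widetilde E(x,\cdot)\bigr)
    =\sum_aH(A_a|B_a)-H(F|F^c)
    \le\sum_aI\bigl(A_a:(A_a\cup B_a)^c\,|\,B_a\bigr)\le\zeta^2 .
\end{equation}
The last step uses Eq.~\eqref{eq:markov} for at most $n$ cores.
The inequalities of Pinsker and Jensen give
\begin{equation}
    \TV(P,P\widetilde E)=\sum_xP(x)\,\TV\bigl(E_F(x,\cdot),\widetilde E(x,\cdot)\bigr)\le\zeta .
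    \label{eq:one-step}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:boxes}}

We use a low-diameter decomposition with random radii \cite{ls}, refined so that its parts are boxes.
Divide each coordinate circle into intervals with lengths in $[2\ell,4\ell)$.
The cells are the products of these intervals.
They form a coarser torus, whose maximum metric we call the cell distance.

Each cell $u$ draws an independent uniform $s_u\in\{0,\ldots,\ell-1\}$ and forms the box $u^+=B_{s_u}(u)$.
Two such boxes can meet only if their cell distance is at most one.
Regard their faces as lying on half-integer coordinate hyperplanes.
Cut $u^+$ along every hyperplane that contains a face of some $v^+$ at cell distance at most one.
Each resulting piece is a box, and it is either contained in or disjoint from every $v^+$.

Fix an order of the cells, and keep those pieces of $u^+$ that lie in no $v^+$ with $v<u$.
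The kept pieces partition $\Lambda$, since each site is assigned to the first enlarged cell that contains it.
Their sides are less than $6\ell\le L/4$.
Let $F$ be the union of their cores.

For (i), call a site $j$ \textit{exposed} if some cell $v$, at cell distance at most two from the cell of $j$, has a face hyperplane of $v^+$ within distance $d+r$ of $j$.
If $j$ is not exposed, then $B_{d+r}(j)$ lies in the kept piece containing $j$, so $j$ is cleared.
There are $5^D$ relevant cells, each with $2D$ faces.
Each face is uniformly distributed over $\ell$ positions, of which at most $2(d+r)$ are within distance $d+r$ of $j$.
So $j$ is exposed with probability at most $4D\,5^D(d+r)/\ell\le\delta$.

If $A$ meets $N$ cells, choose greedily $\lceil N/9^D\rceil$ sites of $A$ whose cells have pairwise cell distance at least five.
Their exposure events depend on disjoint sets of the variables $s_u$ and are thus independent.
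This proves (i).

For (ii), let $\widetilde K$ draw the $s_u$ and apply $\widetilde E$ to the resulting partition.
Each cell determines its kept pieces from the variables of the neighboring cells, so the radius is $O(\ell)$.
Averaging Eq.~\eqref{eq:one-step} over the partition and applying Eq.~\eqref{eq:telescope} gives Eq.~\eqref{eq:local-error}. \qed

\section{Mixing on the common part}
\label{app:common}

This section proves Proposition~\ref{prop:common}.
For each value of $F$, group the configurations into classes $\omega$ that agree outside $F$, and write $[x]$ for the class of $x$.
Then
\begin{equation}
    P(x)K(x,y)=\E_F\frac{P(x)P(y)\mathbf 1[y\in[x]]}{P([x])},\qquad
    \langle g,K'g\rangle_{P'}=\E_F\sum_\omega\frac{\bigl(\sum_{x\in\omega}P'(x)g(x)\bigr)^2}{P'(\omega)} .
    \label{eq:forms}
\end{equation}
Functions are real, and terms with zero denominator are omitted.

\subsection{Pruning}

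On $\supp m$ define the symmetric weights
\begin{equation}
    c(x,y)=\E_F\frac{m(x)m(y)\mathbf 1[y\in[x]]}{(P+P')([x])} .
\end{equation}
They satisfy $c(x,y)\le P(x)K(x,y)$ and $\sum_yc(x,y)\le m(x)$.
Extend $c$ to sets by summation.
Since $P+P'$ has mass two, the Cauchy--Schwarz inequality gives, for every set $Z$,
\begin{equation}
    c(Z,Z)=\E_F\sum_\omega\frac{m(Z\cap\omega)^2}{(P+P')(\omega)}\ge\frac{m(Z)^2}{2} .
    \label{eq:dense}
\end{equation}

Start with $W=\supp m$.
As long as some $x\in W$ has $c(x,W)<\theta m(x)$, delete it from $W$.
Let $Z$ be the set of deleted points.
Charging each pair in $Z$ to the point deleted first shows that $c(Z,Z)\le2\theta m(Z)$.
By Eq.~\eqref{eq:dense}, $m(Z)\le4\theta$.

Let $m'$ be the restriction of $m$ to the final set $W$.
If $W$ is empty there is nothing more to prove.
Otherwise put $\mu(x)=c(x,W)$ on $W$ and $\mu=0$ elsewhere.
Then
\begin{equation}
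    \theta m'\le\mu\le m'\le P .
    \label{eq:degree}
\end{equation}

\subsection{Spectrum of the pruned kernel}

The kernel $G(x,y)=c(x,y)/\mu(x)$ on $W$ is stochastic and self-adjoint on $L^2(\mu)$.
For a function $f$ on $W$, let $g=fm'/P'$, extended by zero.
Comparison with Eq.~\eqref{eq:forms} gives
\begin{equation}
    0\le\langle f,Gf\rangle_\mu
    =\E_F\sum_\omega\frac{\bigl(\sum_{x\in\omega}m'(x)f(x)\bigr)^2}{(P+P')(\omega)}
    \le\langle g,K'g\rangle_{P'},
    \qquad
    \|g\|_{P'}^2\le\sum_xm'(x)f(x)^2\le\theta^{-1}\|f\|_\mu^2 .
\end{equation}
The map $f\mapsto g$ is injective, so the min-max principle yields $0\le\lambda_j(G)\le\lambda_j(K')/\theta$ for all $j$.

Put $t=t_0+\lceil4\log_2(1/\theta)\rceil$.
We bound $\lambda_2(G),\ldots,\lambda_k(G)$ by one, and use the hypotheses on $K'$ for the other eigenvalues:
\begin{equation}
    \sigma:=\sum_{j\ge2}\lambda_j(G)^{2t}
    \le k-1+\theta^{-2t}(\theta^2/2)^t\Tr\bigl[(K')^t\bigr]
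    \le k-1+ek\,2^{-t}\le k-1+k\theta^3 .
\end{equation}
Both for $k=1$ and for $k>1$, the assumption on $q$ gives
\begin{equation}
    \sigma\le q\,\theta^3 .
    \label{eq:sigma}
\end{equation}

\subsection{Flagged steps}

Run the chain $X_0,X_1,\ldots$ with kernel $K$.
Flag a step $x\to y$ with probability $c(x,y)/[P(x)K(x,y)]$ if $x,y\in W$, and never otherwise.
A step from $x$ is then flagged with probability $\varphi(x)=\mu(x)/P(x)$, and a flagged step has transition kernel $G$.
Let $K_0$ be the substochastic kernel of unflagged steps.
The matrix $P(x)K_0(x,y)$ is symmetric, and $\mu=P-PK_0$.

Let $\tau_1$ be the time at which the first flagged step ends.
We have $\Pr_x[\tau_1>s]=\sum_yK_0^s(x,y)$, so the following sum telescopes, as in Kac's return-time formula:
\begin{equation}
    \sum_x\mu(x)\,\E_x\tau_1=\sum_{s\ge0}\bigl(|PK_0^s|-|PK_0^{s+1}|\bigr)\le1 .
    \label{eq:kac}
\end{equation}
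In particular, $\tau_1$ is almost surely finite from every $x\in W$.
The state from which the first flagged step departs has law
\begin{equation}
    J(x,y)=\sum_{s\ge0}K_0^s(x,y)\varphi(y).
\end{equation}
Thus $J$ is a stochastic kernel on $W$.
It is self-adjoint on $L^2(\mu)$, because $\mu(x)J(x,y)=\sum_s\varphi(x)P(x)K_0^s(x,y)\varphi(y)$ is symmetric.

Let $\tau$ be the time at which the $t$-th flagged step ends.
The law of $X_\tau$ is given by $\Phi=(JG)^t$.
Since $JG$ preserves $\mu$, Eq.~\eqref{eq:kac} applies to each of the $t$ waiting times.
With Eq.~\eqref{eq:degree} this gives
\begin{equation}
    \sum_xm'(x)\,\E_x\tau\le t/\theta .
    \label{eq:time}
\end{equation}

Let $\bar\mu=\mu/|\mu|$, and let $\Pi(x,y)=\bar\mu(y)$ be the projection onto constants in $L^2(\mu)$.
Then $\Phi-\Pi=[J(G-\Pi)]^t$ and $\|J\|\le1$.
H\"older's inequality for Schatten norms gives $\|\Phi-\Pi\|_2^2\le\|G-\Pi\|_{2t}^{2t}=\sigma$.

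For a signed measure $\nu$ on $\supp P$, define $\|\nu\|_*^2=\sum_y\nu(y)^2/P(y)$, so that $\|\nu\|_1\le\|\nu\|_*$.
Writing out the Hilbert--Schmidt norm and using Eq.~\eqref{eq:degree},
\begin{equation}
    \sum_xm'(x)\,\|\Phi(x,\cdot)-\bar\mu\|_*^2
    \le\frac1\theta\sum_{x,y\in W}\frac{\mu(x)}{\mu(y)}\bigl(\Phi(x,y)-\bar\mu(y)\bigr)^2\le\frac\sigma\theta .
\end{equation}
The measure $\alpha\Phi$ is an average of $q$ independent terms and has mean $m'\Phi$.
By Eq.~\eqref{eq:sigma},
\begin{equation}
    \E\,\|\alpha\Phi-m'\Phi\|_*^2\le\frac{|m'|}{q}\cdot\frac\sigma\theta\le\theta^2 .
    \label{eq:variance}
\end{equation}
Moreover $m'\Phi\le\mu\Phi/\theta\le P/\theta$, so $\|m'\Phi\|_*\le\theta^{-1/2}$.
Hence both $\|m'\Phi\|_*$ and $\E\|\alpha\Phi\|_*$ are at most $1/\theta$.

\subsection{From the stopping time to a fixed time}

A local circuit cannot detect the time $\tau$.
We remove it by using the positivity of $K$.
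Let $\nu$ be any nonnegative measure on $W$, and let $s_0\le T/2$ be a positive integer.
Write $\Pr_\nu=\sum_x\nu(x)\Pr_x$, and set $\nu_s(y)=\Pr_\nu[\tau=s,\,X_s=y]$.
By the Markov property,
\begin{equation}
    \nu K^T=\sum_{s\le s_0}\nu_sK^{T-s}+\gamma_1,\qquad
    \nu\Phi K^T=\sum_{s\le s_0}\nu_sK^T+\gamma_2,
\end{equation}
where $\gamma_1,\gamma_2$ are nonnegative measures of mass $\Pr_\nu[\tau>s_0]$.
The difference of the two sums is
\begin{equation}
    \sum_{p=1}^{s_0}\Bigl(\sum_{s=p}^{s_0}\nu_s\Bigr)K^{T-p}(1-K).
\end{equation}
Each inner sum lies between $0$ and $\nu\Phi$.
In the norm $\|\cdot\|_*$, the kernel $K$ is self-adjoint with spectrum in $[0,1]$.
So $K^{T-p}(1-K)$ has norm at most $1/(T-p+1)\le2/T$.
It follows that
\begin{equation}
    \|\nu K^T-\nu\Phi K^T\|_1\le2\Pr\nolimits_\nu[\tau>s_0]+\frac{2s_0}{T}\|\nu\Phi\|_* .
    \label{eq:unstop}
\end{equation}

Take $s_0=\lceil t/\theta^2\rceil$.
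Since $\theta\le1/10$, we have $t\le2t_0/\theta$ and $s_0\le4t_0/\theta^3\le\theta^2T$.
Equation~\eqref{eq:time} and Markov's inequality give $\E\Pr_\alpha[\tau>s_0]=\Pr_{m'}[\tau>s_0]\le\theta$.
The right side of Eq.~\eqref{eq:unstop} is therefore at most $4\theta$ for $\nu=m'$, and at most $4\theta$ in expectation for $\nu=\alpha$.
By Eq.~\eqref{eq:variance}, $\E\|\alpha\Phi K^T-m'\Phi K^T\|_1\le\theta$.
Adding the three bounds proves Eq.~\eqref{eq:common}. \qed

\section{Three commuting observables}
\label{app:finner}

This section proves Lemma~\ref{lem:finner}.
Group the tensor factors into three systems $\mathcal H_0,\mathcal H_1,\mathcal H_2$ so that $f_a$ acts trivially on $\mathcal H_a$.
The operators $f_0$ and $f_1$ then overlap only on $\mathcal H_2$.

Write $f_0=\sum_iX_i\otimes Y_i$ and $f_1=\sum_jX_j'\otimes Y_j'$, where $\{X_i\}$ and $\{X_j'\}$ are Hermitian operator bases on $\mathcal H_1$ and $\mathcal H_0$.
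The $Y_i$ and $Y_j'$ are Hermitian operators on $\mathcal H_2$, and $[f_0,f_1]=0$ forces $[Y_i,Y_j']=0$.
By the structure of commuting finite-dimensional $*$-algebras,
\begin{equation}
    \mathcal H_2=\bigoplus_s\mathcal H_s'\otimes\mathcal H_s''
    \subseteq\Bigl(\bigoplus_s\mathcal H_s'\Bigr)\otimes\Bigl(\bigoplus_s\mathcal H_s''\Bigr),
\end{equation}
where in each block the $Y_i$ act on $\mathcal H_s'$ and the $Y_j'$ on $\mathcal H_s''$.
They extend to operators on the two separate factors of the larger space, and the extensions preserve $\mathcal H_2$.
Do the same for $\mathcal H_0$ and $\mathcal H_1$.
No expectation changes, and now $f_0,f_1,f_2$ belong to three disjoint parties, each pair of whom share an independent pure state.

Let these states have Schmidt probabilities $p_i$, $p'_j$ and $p''_l$, where party $0$ holds the indices $j$ and $l$.
Define
\begin{equation}
    (A_0)_{(j\bar j),(l\bar l)}=\bigl(p'_jp'_{\bar j}\,p''_lp''_{\bar l}\bigr)^{1/4}\langle\bar j\,\bar l|f_0|j\,l\rangle,
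\end{equation}
and define $A_1,A_2$ cyclically.
Expanding in the Schmidt bases gives $\langle f_0f_1f_2\rangle=\Tr(A_0A_1A_2)$, whose modulus is at most $\prod_a\|A_a\|_2$.
If $\varrho_a$ is the reduced state of party $a$, the Cauchy--Schwarz inequality gives
\begin{equation}
    \|A_a\|_2^2=\Tr\bigl(\varrho_a^{1/2}f_a\varrho_a^{1/2}f_a\bigr)\le\Tr(\varrho_af_a^2)=\langle f_a^2\rangle .
\end{equation}
This proves the lemma. \qed

\section{Learning the generator}
\label{app:learning}

This section proves Corollary~\ref{cor:learning}.
We may assume $\varepsilon+\eta<1$.
Set $\theta=\eta^2/30$, and define $\delta,r,\ell,T$ from $\theta$ as in the proof of Theorem~\ref{thm:shared}.
Then $\ell$, $b$ and $T$ are polylogarithmic.
For large $n$ we have $L\ge100\ell$, $T\le n$ and $\zeta\le\theta/n$.

There are at most $n^2$ boxes with sides less than $6\ell$, and each has at most $e^b$ configurations.
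With $e^b\,\mathrm{poly}(n)$ samples, all their empirical marginals are within total variation distance $\theta/(2n^2)$ of the true ones, except with probability $\eta/2$.
Let $\widehat K$ be the circuit $\widetilde K$ with the empirical conditional probabilities in place of the true ones.
The algorithm draws one more sample $x$, and outputs the circuit that writes $x$ and applies $\widehat K^T$.

For any two joint laws $p,\widehat p$ of a core and its shell, the triangle inequality gives
\begin{equation}
    \sum_{x_B}p(x_B)\,\TV\bigl(p(\cdot|x_B),\widehat p(\cdot|x_B)\bigr)\le2\,\TV(p,\widehat p).
\end{equation}
Summing over at most $n$ cores, one step of $\widehat K$ differs from one step of $K$ by at most $2\theta/n$ in total variation, on average over $P$.

Apply Proposition~\ref{prop:common} with $k=q=1$ and $m=\min(P,P')$, and put $\nu=m'K^T/|m'|$.
Together with Eq.~\eqref{eq:telescope}, it gives
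\begin{equation}
    \sum_xm'(x)\,\bigl\|\widehat K^T(x,\cdot)-\nu\bigr\|_1\le13\theta .
\end{equation}
Both $\nu$ and $P$ dominate $m'K^T$, so $\TV(\nu,P)\le\varepsilon+4\theta$.
By Markov's inequality, the seeds with $\|\widehat K^T(x,\cdot)-\nu\|_1\le\eta$ have $P$-probability at least
\begin{equation}
    |m'|-13\theta/\eta\ge1-\varepsilon-4\theta-13\theta/\eta .
\end{equation}
For each such seed the error is at most $\varepsilon+4\theta+\eta/2\le\varepsilon+\eta$.

It suffices to prove the corollary for $\eta\le1/2$, since decreasing $\eta$ strengthens it.
In that range $4\theta+13\theta/\eta\le\eta/2$.
Adding the failure probability $\eta/2$ of the estimates completes the proof. \qed

\end{document}
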